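# Minimax Rates for Federated Learning under Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ clients holds $m$ independent records from one unknown distribution on the unit ball of $\mathbb R^d$. The server is untrusted, and every record must be protected by pure $\varepsilon$-differential privacy. We show that the minimax error of mean estimation is

$$\min\Big\{1,\ \frac1{\sqrt{nm}}+\frac{\sqrt d}{\varepsilon m\sqrt n}+\frac d{\varepsilon mn}\Big\}$$

for all $n,m,d$ and $\varepsilon\le1$, up to a factor $O(\sqrt{\log(2nm)})$. The same expression is the optimal excess risk of smooth convex learning, up to logarithmic factors. Thus the $\sqrt d$ penalty that a single curator pays for pure privacy shrinks as clients are added, and it disappears at $n=d$. The main step is a simulation theorem. After $6d$ clients have privately calibrated a public convex set, every other client can reproduce the Gaussian mechanism, up to a small total variation error, while satisfying pure privacy. The construction resembles random sparsification in how it reduces sensitivity. Our protocols are statistically near-optimal, but they are not computationally efficient.

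## 1 Introduction

In cross-silo federated learning, institutions such as hospitals fit a common model without pooling their records. Each institution holds data on many people and may trust neither the server nor its peers. The usual requirement is that all of its messages satisfy differential privacy (DP) (Dwork et al., 2006) with respect to each record. This model lies between central DP, which has one client, and local DP, which has one record per client.

Optimal rates are known under *approximate* $(\varepsilon,\delta)$-DP. For convex learning with $n$ clients and $m$ records each, Lowy and Razaviyayn (2023) found that privacy costs about $\sqrt d/(\varepsilon m\sqrt n)$. Gao et al. (2024) extended this to heterogeneous clients. Cai et al. (2024), Li et al. (2024) and Ng et al. (2026) obtained federated minimax rates for nonparametric regression, transfer learning and contaminated data. The optimal algorithms for convex learning add Gaussian noise, so they need $\delta>0$.

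For *pure* DP, where $\delta=0$, the two ends of the model behave differently. With one record per client, a small $\delta$ does not help (Bun et al., 2018; Duchi and Rogers, 2019). With one client, setting $\delta=0$ multiplies the privacy error of mean estimation by about $\sqrt d$ (Hardt and Talwar, 2010). To our knowledge, the rate between these ends has remained open even for the mean of a bounded vector. When $n=m=d$ and $\varepsilon=1$, the standard pure protocols have error $d^{-1/2}$, whereas the lower bound is $d^{-1}$.

Recent progress on pure DP concerns a single curator. Lin et al. (2025) remove $\delta$ by post-processing, at the price of replacing $\log(1/\delta)$ by the output dimension. Fitzsimons (2026) and Zou (2026) give improved mechanisms for query release. A client that applies such a method to estimate its own mean still faces the central lower bound.

Our baseline in Section 2.2 uses the observation behind the federated Newton method of Huo et al. (2024): a record has little influence on a few randomly retained coordinates, so an iterative local solver needs less noise on them. Related uses of sparsification appear in Hu et al. (2021) and Chen et al. (2023). In our main protocol, we use a single Gaussian direction in each local step and let the data bias the choice of that direction. This can fail when many records have a large projection on the same direction. We show that $O(d)$ other clients can find and exclude the harmful directions, whatever the data distribution. Table 1 compares the resulting error with the alternatives.

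**Table 1.** Privacy term in the root mean squared error, without logarithmic factors.

| Protocol | Pure DP | Error | At $n=m=d$, $\varepsilon=1$ |
|---|---|---|---|
| Gaussian noise at each client (as in Lowy and Razaviyayn, 2023) | No | $\sqrt d/(\varepsilon m\sqrt n)$ | $d^{-1}$ |
| Central mechanism at each client (Hardt and Talwar, 2010; Lin et al., 2025) | Yes | $d/(\varepsilon m\sqrt n)$ | $d^{-1/2}$ |
| Local randomizer on each record (Duchi et al., 2018) | Yes | $\sqrt d/(\varepsilon\sqrt{nm})$ | $d^{-1/2}$ |
| Random-$k$ sparsifier with Laplace noise (Section 2.2) | Yes | at best $\sqrt d/(m^{3/4}\sqrt{\varepsilon n})$ | $d^{-3/4}$ |
| This paper, upper and lower bound | Yes | $\sqrt d/(\varepsilon m\sqrt n)+d/(\varepsilon mn)$ | $d^{-1}$ |

The paper makes three contributions.

1) We give a calibration procedure (**Algorithm 2**) and a local sampler (**Algorithm 3**). They satisfy pure DP on every input (**Theorem 1**). On i.i.d. inputs they reproduce the Gaussian mechanism at essentially its usual noise level (**Theorem 2**).

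2) We determine the minimax rate of federated mean estimation under pure DP up to the square root of a logarithm (**Algorithm 1** and **Theorem 3**). The lower bound allows arbitrary interaction.

3) We deduce the optimal excess risk of smooth convex learning in the same model, up to logarithmic factors (**Theorem 4**).

Section 2 defines the model, and Section 3 describes the protocol. Sections 4 and 5 state its privacy and accuracy guarantees. Section 6 lists what remains open. All proofs are in the appendices.

*Notations:* We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball of $\mathbb R^d$, and $\Pi_{\mathbb B}$ for projection onto it. The standard Gaussian measure on $\mathbb R^d$ is $\gamma$. The map $\operatorname{clip}_b$ projects $\mathbb R$ onto $[-b,b]$, and $u_+=\max\{u,0\}$. Total variation distance is $\mathrm{TV}$. Logarithms are natural. The letter $C$ and the notation $O(\cdot)$ refer to universal constants.

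## 2 Preliminaries and Problem Formulation

### 2.1 Basic Setup

Client $i\in\{1,\dots,n\}$ holds a dataset $\zeta_i$ of $m$ records. Throughout, $\varepsilon\in(0,1]$.

**Assumption 1.** The $nm$ records are drawn independently from one unknown distribution $P$.

This assumption is used only for accuracy. In mean estimation, $P$ is an arbitrary distribution on $\mathbb B$ and the target is $\mu=\mathbb E_{z\sim P}z$. In convex learning, the target is a minimizer of $f(x)=\mathbb E_{z\sim P}\,l(x,z)$ over a set $\mathcal X$.

**Assumption 2.** The set $\mathcal X\subset\mathbb R^d$ is convex and compact with diameter $D$. For every $z$, the loss $l(\cdot,z)$ is convex on $\mathcal X$, and its gradient is $L_1$-Lipschitz with norm at most $L_0$.

### 2.2 Sparsification and Sensitivity

Suppose every coordinate of a record is at most $1/\sqrt d$ in absolute value. Keeping $k$ random coordinates then reduces the Euclidean sensitivity by a factor $\sqrt{k/d}$. This is the principle used by Huo et al. (2024). We borrow the principle for the baseline below and do not rely on their theorems.

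A direct application is not enough for pure DP. Let a client add Laplace noise to $k$ random coordinates of its sample mean and rescale by $d/k$. Even when $\mu=0$, the worst-case variance is of order

$$\frac d{km}+\frac{dk}{\varepsilon^2m^2}\ \ge\ \frac{d}{\varepsilon m^{3/2}}.$$

The privacy variance we aim for is $d/(\varepsilon^2m^2)$. We will use a similar fact about Gaussian projections: a direction $y\sim\gamma$ has length about $\sqrt d$, yet $\langle y,z\rangle$ is typically $O(1)$ for each $z\in\mathbb B$.

### 2.3 Threat Model and DP

A protocol consists of finitely many public messages. The transcript so far determines who speaks next. A client's message may depend on that transcript, its own data and its own random coins. The adversary sees the whole transcript and may know all records but one.

**Definition 1.** A protocol is *$\varepsilon$-private* if its transcript $Y$ satisfies

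$$\mathbb P\{Y(\zeta)\in\mathcal O\}\le e^\varepsilon\,\mathbb P\{Y(\zeta')\in\mathcal O\}$$

for every measurable $\mathcal O$ and all pooled datasets $\zeta,\zeta'$ that differ in one record. The output is a function of $Y$.

**Lemma 1** (Exponential mechanism; McSherry and Talwar, 2007). *Let $\nu$ be a finite nonzero measure that does not depend on the data. Let $h(y,\zeta)$ be bounded and change by at most $\Delta$ when one record is replaced. Then the probability density proportional to $e^{h(\cdot,\zeta)}$ with respect to $\nu$ changes pointwise by a factor of at most $e^{2\Delta}$.*

### 2.4 Problem Statement

We address three questions.

(a) Can a client obtain the accuracy of the Gaussian mechanism with $\delta=0$, if other clients help?

(b) What is the smallest worst-case error of an $\varepsilon$-private protocol for estimating $\mu$?

(c) What is the smallest excess risk under Assumption 2?

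The answers to (b) and (c) are expressed through

$$\rho(n,m)=\frac1{\sqrt{nm}}+\frac{\sqrt d}{\varepsilon m\sqrt n}+\frac d{\varepsilon mn}.\tag{1}$$

## 3 Main Algorithm

Algorithm 1 divides the clients into two groups. The first builds a public set $K$ of admissible directions. The second uses $K$ to release noisy sums. When there are fewer than $12d$ clients, each one acts as several smaller clients.

> **Algorithm 1: Federated mean estimation**
>
> 1. If $nm<12d$, output $0$.
> 2. Put $\eta=(nm)^{-4}$. Fix a public $\eta$-net $\mathcal Z\subset\mathbb B$ with $|\mathcal Z|\le(3/\eta)^d$. Clients round each record to a nearest point of $\mathcal Z$.
> 3. Each client forms $q=\lceil12d/n\rceil$ virtual clients with disjoint datasets of size $m'=\lfloor m/q\rfloor$.
> 4. The first $T=6d$ virtual clients run Algorithm 2, which produces $K$.
> 5. Each of the other $n'=nq-T$ virtual clients runs Algorithm 3 and uploads its output $\theta^{(i)}$.
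> 6. Output $\hat\mu=\Pi_{\mathbb B}\big(\frac1{n'm'}\sum_i\theta^{(i)}\big)$.

We describe the two subroutines for any finite $\mathcal Z\subset\mathbb B$ and clients with $m$ records. Algorithm 1 calls them with $m'$ in place of $m$. Take $\eta\in(0,1/16]$ and a positive integer $T\ge4\log|\mathcal Z|/\log(1/\eta)$, and set

$$J=\Big\lceil\frac m\eta\Big\rceil,\qquad c=4\sqrt{\log\frac{2TJ}{\eta^2}},\qquad\sigma=\frac{216c}\varepsilon,\qquad\tau=\Big\lceil2\log\frac m\eta\Big\rceil.\tag{2}$$

A direction $y$ *exposes* the points of

$$H(y)=\{z\in\mathcal Z:|\langle y,z\rangle|>c\}.$$

These are the records whose sensitivity along $y$ is not small. For $E\subseteq\mathcal Z$, let $N_\zeta(E)$ count the records of $\zeta$ in $E$, with multiplicity.

> **Algorithm 2: Calibration**
>
> Let $\pi_1$ be uniform on $\mathcal Z$. For $t=1,\dots,T$:
>
> 1. The server announces
> $$K_t=\Big\{y\in\mathbb R^d:\sum_{z}\pi_t(z)\,e^{\langle y,z\rangle^2/16}\le\frac{2T}\eta\Big\}.$$
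> Let $\gamma_t$ be $\gamma$ conditioned on $K_t$.
> 2. Client $t$ publishes $(y_1,\dots,y_J)$, drawn with density proportional to
> $$\exp\Big(\frac\varepsilon2N_{\zeta_t}\big(H(y_1)\cup\dots\cup H(y_J)\big)\Big)$$
> with respect to $\gamma_t^{\otimes J}$. Let $E_t=H(y_1)\cup\dots\cup H(y_J)$.
> 3. The server multiplies $\pi_t(z)$ by $1/\eta$ for each $z\in E_t$ and normalizes to obtain $\pi_{t+1}$.
>
> Return $K=\bigcap_{t\le T}K_t$.

Each calibrating client favors directions that expose many of its records. Exposed points gain weight, and directions that expose a set of large weight become inadmissible.

> **Algorithm 3: Local sampler**
>
> Input: $K$ and $\zeta=(z_1,\dots,z_m)$. Let $\sigma_s=3^{(\tau-s)/2}\sigma$.
>
> 1. Draw $\theta_0\sim\mathcal N(0,\sigma_0^2I_d)$.
> 2. For $s=1,\dots,\tau$, draw $y$ with Lebesgue density proportional to
> $$\mathbf 1_K(y)\exp\Big(-2\|y\|^2+\frac2{\sigma_s}\Big[\sum_{j=1}^m\operatorname{clip}_{7c}\langle y,z_j\rangle-\langle y,\theta_{s-1}\rangle\Big]\Big),\tag{3}$$
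> and set $\theta_s=\theta_{s-1}+2\sigma_sy$.
> 3. Return $\theta_\tau$.

Without the clipping and the restriction to $K$, step $s$ would draw $\theta_s$ exactly from $\mathcal N(\sum_jz_j,\sigma_s^2I_d)$. The noise schedule is chosen so that, in this ideal chain, every direction $y$ has marginal law $\gamma$, whatever the data.

**Remark 1.** Clipping alone does not work. Suppose $r$ records equal a unit vector $u$, the others are zero, and $\theta_{s-1}\approx ru$. Far along $-u$, the clipped sum in (3) no longer cancels the linear term. This creates a second mode, which dominates when $r\gg c\sigma_s$. The purpose of $K$ is to remove such modes.

**Remark 2.** Several ingredients have precedents. Biasing a random direction is standard in local DP (Duchi et al., 2018; Asi et al., 2022). Successive refinement of a private mean is used by Biswas et al. (2020). Algorithm 2 combines private maximum coverage (Gupta et al., 2010) with reweighting in the style of Clarkson (1995) and Hardt and Rothblum (2010). What is new is that a short calibration makes clipping harmless for an arbitrary distribution.

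## 4 Privacy Analysis

A record changes the exponent in (3) by $O(c/\sigma_s)$, although $y$ has length about $\sqrt d$. This is the Gaussian projection fact of Section 2.2, and clipping makes it hold for every outcome. The privacy losses of the local steps then form a geometric series.

**Theorem 1.** *With the parameters (2), any protocol in which each record is used in at most one run of Algorithm 2 or Algorithm 3, and nowhere else, is $\varepsilon$-private. In particular, Algorithm 1 is $\varepsilon$-private.*

*Proof.* See Appendix B. ∎

**Remark 3.** Theorem 1 does not use Assumption 1. If the calibrating clients are unrepresentative, accuracy may suffer, but privacy does not.

## 5 Convergence Analysis

We first show that, after calibration, directions that expose many fresh records are exponentially rare in $K$.

**Lemma 2.** *The set $K$ is always closed, convex and symmetric, with $\gamma(K/2)\ge1-\eta$. Suppose $\zeta_1,\dots,\zeta_T,\zeta$ are independent samples of size $m$ from a distribution $P$ on $\mathcal Z$. Then, with probability at least $1-3\eta$,*

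$$\int_K\exp\Big(\frac\varepsilon{40}N_\zeta(H(y))\Big)\,d\gamma(y)\le\eta^{-2}.\tag{4}$$

*Proof.* See Appendix C. ∎

Inequality (4) controls how many records are exposed. Convexity of $K$ turns it into a bound on the total amount removed by clipping.

**Lemma 3.** *Suppose $K$ and $\zeta=(z_1,\dots,z_m)$ satisfy (4), and let*

$$A=\{g\in K/2:\ |\langle g,z_j\rangle|\le c\text{ for all }j\}.$$

*Then $\gamma(A)\ge1-2\eta$, and every $y\in K$ satisfies*

$$\sum_{j=1}^m\big(|\langle y,z_j\rangle|-7c\big)_+\le\frac{27c}\varepsilon\operatorname{dist}(y,A)^2.\tag{5}$$

*Proof.* See Appendix D. ∎

Gaussian concentration absorbs the right side of (5). This answers question (a).

**Theorem 2.** *In the setting of Lemma 2, let $\theta_\tau$ be the output of Algorithm 3 on $(K,\zeta)$. There is a coupling with a vector $g\sim\gamma$, independent of the data and the calibration transcript, such that*

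$$\mathbb P\Big\{\theta_\tau\ne\sum_{j=1}^mz_j+\sigma g\Big\}\le(5\tau+4)\eta,\qquad\text{where }\ \sigma=O\Big(\frac{\sqrt{\log(Tm/\eta)}}\varepsilon\Big).$$

*Proof.* See Appendix E. ∎

**Remark 4.** The parameter $\eta$ takes the place of $\delta$ in the noise level, but it now bounds a failure of accuracy. The number of calibrating clients depends on $\log|\mathcal Z|$ and not on the ambient dimension. For example, take $\mathcal Z$ to be the matrices $zz^\top$ with $z$ in an $\eta$-net of $\mathbb B$. Then $6d$ clients suffice to simulate the Gaussian mechanism on $d\times d$ second-moment matrices.

The next theorem answers question (b).

**Theorem 3.** *Let $n,m,d\ge1$ and $\varepsilon\in(0,1]$, and suppose Assumption 1 holds.*

*(i) For every $P$ on $\mathbb B$, Algorithm 1 satisfies*

$$\big(\mathbb E\|\hat\mu-\mu\|^2\big)^{1/2}\le C\left[\frac1{\sqrt{nm}}+\Big(\frac{\sqrt d}{\varepsilon m\sqrt n}+\frac d{\varepsilon mn}\Big)\sqrt{\log(2nm)}\right].$$

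*(ii) Let $r=\min\{1,\rho(n,m)\}$. For every $\varepsilon$-private protocol there is a $P$ on $\mathbb B$ with $\|\mu\|\le r$ and $\mathbb E\|\hat\mu-\mu\|^2\ge r^2/11000$.*

*Proof.* See Appendix F. ∎

Part (i) is the main result. Part (ii) adapts known Fisher information arguments (Barnes et al., 2020; Cai et al., 2024) and packing arguments (Hardt and Talwar, 2010; Barber and Duchi, 2014).

For question (c), we use Algorithm 1 inside a Frank–Wolfe method with tree-structured gradient estimates, following Asi et al. (2021).

**Theorem 4.** *Under Assumptions 1 and 2, there is an $\varepsilon$-private protocol whose output $\hat x\in\mathcal X$ satisfies*

$$\mathbb Ef(\hat x)-\min_{\mathcal X}f\le C(L_0+L_1D)D\,\rho(n,m)\log^{7/2}(2nm).$$

*Conversely, for $\mathcal X=\mathbb B$, $L_0=2$ and $L_1=1$, every $\varepsilon$-private protocol has worst-case expected excess risk at least $\min\{1,\rho(n,m)\}/22000$.*

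*Proof.* See Appendix G. ∎

**Remark 5.** Up to logarithms, the privacy term in (1) is $1+\sqrt{d/n}$ times its value under approximate DP. The factor is about $\sqrt d$ for one client and is constant for $n\ge d$. In the latter range, for losses with $L_1D=O(L_0)$, Theorem 4 attains the rate of Lowy and Razaviyayn (2023) with $\delta=0$.

**Remark 6.** Some relation between the clients is necessary. If each client holds $m$ copies of its own point, then $\varepsilon$-privacy implies $m\varepsilon$-local privacy. For $1\le m\varepsilon\ll d\le n$, the lower bounds of Duchi and Rogers (2019) then force an error of order $\sqrt{d/(\varepsilon mn)}$. Under approximate DP, by contrast, heterogeneity does not change the rate (Gao et al., 2024).

## 6 Conclusion and Future Work

We determined the cost of pure record-level privacy for mean estimation and smooth convex learning with identically distributed clients. Once there are about $d$ clients, pure privacy is as accurate as approximate privacy, up to logarithmic factors.

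The results are information-theoretic, and we report no experiments. Algorithm 1 maintains weights on an exponentially large net, samples from densities that need not be log-concave, and uses $6d$ sequential calibration rounds. We do not know whether polynomial time or few rounds can achieve the same rate. The factor $\sqrt{\log(2nm)}$ in Theorem 3 and the rate for nonsmooth losses also remain open.

## Appendix A. Supporting Lemmas

**Lemma 4** (Maurey, 1991). *For every closed $A\subseteq\mathbb R^d$ with $\gamma(A)>0$,*

$$\int e^{\operatorname{dist}(y,A)^2/4}\,d\gamma(y)\le1/\gamma(A).$$

**Lemma 5.** *If $A=-A$ is measurable, then $\gamma(v+A)\ge e^{-\|v\|^2/2}\gamma(A)$ for every $v$.*

*Proof.* By symmetry, $\gamma(v+A)=e^{-\|v\|^2/2}\int_A\cosh\langle v,g\rangle\,d\gamma(g)$. ∎

**Lemma 6.** *Let $\nu$ be a probability measure, and let $w\ge0$ have integral $a\in(0,\infty)$. Then $\mathrm{TV}(\nu,w\nu/a)\le\int|w-1|\,d\nu$.*

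*Proof.* We have $\int|w/a-1|\,d\nu\le|1-a|+\int|w-1|\,d\nu\le2\int|w-1|\,d\nu$. ∎

**Lemma 7** (van Trees inequality with a product cosine-squared prior; Gill and Levit, 1995). *Consider a smooth dominated model indexed by $\beta\in[-a,a]^d$ whose Fisher information matrix has trace at most $I$ everywhere. Every estimator satisfies*

$$\sup_\beta\mathbb E_\beta\|\hat\beta-\beta\|^2\ge\frac{d^2}{I+\pi^2d/a^2}.$$

## Appendix B. Proof of Theorem 1

Step 1 of Appendix C shows, for all inputs, that $K$ and each $K_t$ have positive Gaussian measure. All the sampling distributions are therefore well defined.

Fix the transcript preceding the message in which a given record is used. In Algorithm 2, the measure $\gamma_t$ is then fixed, and replacing the record changes the exponent by at most $\varepsilon/2$. By Lemma 1, the message is $\varepsilon$-DP.

In Algorithm 3, also fix $\theta_{s-1}$. Replacing the record changes the exponent in (3) by at most $28c/\sigma_s$. By Lemma 1, the joint density of $(\theta_0,\dots,\theta_\tau)$ changes by a factor whose logarithm is at most

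$$\sum_{s=1}^\tau\frac{56c}{\sigma_s}\le\frac{56c}{\sigma(1-3^{-1/2})}\le\frac{133c}\sigma\le\varepsilon.$$

Given the preceding transcript, no other message has a law that depends on this record. Hence the whole transcript is $\varepsilon$-DP. ∎

## Appendix C. Proof of Lemma 2

**Step 1: the set $K$ is large.** Each $K_t$ is a sublevel set of a continuous, even, convex function. So $K$ is closed, convex and symmetric. For $z\in\mathbb B$ and $y\sim\gamma$, we have $\mathbb Ee^{\langle2y,z\rangle^2/16}\le\sqrt2$. Markov's inequality gives $\gamma\{y:2y\notin K_t\}\le\eta/T$, and so $\gamma(K/2)\ge1-\eta$.

**Step 2: no point is exposed in more than half of the rounds.** If $y\in K_t$, then

$$\pi_t(H(y))\le\frac{2T}\eta e^{-c^2/16}=\frac\eta J.$$

Thus $\pi_t(E_t)\le\eta$, and the normalizing constant of each update is at most $2$. If $z$ lies in $k$ of the sets $E_1,\dots,E_T$, then

$$1\ge\pi_{T+1}(z)\ge\eta^{-k}2^{-T}/|\mathcal Z|.$$

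Both $T\log2$ and $\log|\mathcal Z|$ are at most $\frac T4\log(1/\eta)$, so $k\le T/2$. Define $u_t(y)=P(H(y)\setminus E_t)$. It follows that, for every $y$,

$$\frac1T\sum_{t=1}^Tu_t(y)\ge\frac12P(H(y)).\tag{6}$$

**Step 3: one more direction exposes few new records.** Define

$$h_t(y)=\frac\varepsilon2N_{\zeta_t}(H(y)\setminus E_t),\qquad V_t=\log\int e^{h_t}\,d\gamma_t\ge0.$$

We claim that $\mathbb EV_t\le\eta$. Condition on the earlier rounds and on $\zeta_t$. Let

$$\tilde h(y)=\frac\varepsilon2N_{\zeta_t}\Big(H(y)\setminus\bigcup_{j<J}H(y_j)\Big),\qquad\tilde V=\log\int e^{\tilde h}\,d\gamma_t.$$

Since $\tilde h\ge h_t$, we have $\tilde V\ge V_t$. Given $y_1,\dots,y_{J-1}$, the last direction $y_J$ has density $e^{\tilde h-\tilde V}$ with respect to $\gamma_t$. Its relative entropy with respect to $\gamma_t$ is nonnegative, so

$$\tilde V\le\mathbb E[\tilde h(y_J)\mid y_1,\dots,y_{J-1}].$$

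The $J$ sets $H(y_j)\setminus\bigcup_{i\ne j}H(y_i)$ are disjoint, so together they contain at most $m$ records. The directions $y_1,\dots,y_J$ are exchangeable. Hence $\mathbb E\tilde h(y_J)\le\varepsilon m/(2J)\le\eta$, which proves the claim.

**Step 4: from the sample to the population.** Condition on the transcript through round $t$, which fixes $\gamma_t$ and $E_t$. The earlier rounds are independent of $\zeta_t$. The density of the message in round $t$ changes by a factor of at most $e^\varepsilon$ when one record is replaced. By Bayes' rule, the conditional law of each record of $\zeta_t$, given all its other records, is therefore at least $e^{-\varepsilon}P$ pointwise.

Revealing the records one at a time gives, for any fixed $E\subseteq\mathcal Z$ and under this conditioning,

$$\mathbb E\,e^{-\frac\varepsilon2N_{\zeta_t}(E)}\le\big(1-e^{-\varepsilon}(1-e^{-\varepsilon/2})P(E)\big)^m\le e^{-\varepsilon mP(E)/8}.$$

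The last step uses $\varepsilon\le1$. Take $E=H(y)\setminus E_t$ and integrate over $y\sim\gamma_t$. Then

$$W_t=\int e^{\varepsilon mu_t/8-h_t}\,d\gamma_t\quad\text{satisfies}\quad\mathbb EW_t\le1.$$

**Step 5: combining the rounds.** The restriction of $\gamma$ to $K$ is at most $\gamma_t$ for every $t$. Apply (6), and then Hölder's inequality to the $2T$ functions $e^{h_t}$ and $e^{\varepsilon mu_t/8-h_t}$:

$$\int_Ke^{\varepsilon mP(H(y))/32}\,d\gamma\le\int_K\prod_{t=1}^T\big(e^{h_t}\,e^{\varepsilon mu_t/8-h_t}\big)^{\frac1{2T}}\,d\gamma\le\prod_{t=1}^T\big(e^{V_t}W_t\big)^{\frac1{2T}}\le\big(e^{\bar V}\bar W\big)^{1/2}.$$

Here $\bar V$ and $\bar W$ are arithmetic means over $t$. By Markov's inequality, $\bar V\le1$ and $\bar W\le1/\eta$ with probability at least $1-2\eta$. On that event, the left side is at most $\sqrt{e/\eta}\le1/\eta$.

Finally, $\zeta$ is independent of the calibration, and $e^{\varepsilon/40}-1\le\varepsilon/32$. Hence, for each $y$,

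$$\mathbb E_\zeta\,e^{\varepsilon N_\zeta(H(y))/40}\le e^{\varepsilon mP(H(y))/32}.$$

On the event above, the left side of (4) thus has conditional expectation at most $1/\eta$. It exceeds $\eta^{-2}$ with conditional probability at most $\eta$. ∎

## Appendix D. Proof of Lemma 3

The set $A$ is closed and symmetric. By a union bound and (2),

$$\gamma(A)\ge1-\eta-2me^{-c^2/2}\ge1-2\eta.$$

For $v\in K/2$, let $k(v)=\#\{j:|\langle v,z_j\rangle|>2c\}$. By convexity, $v+A\subseteq K$. Every direction in $v+A$ exposes these $k(v)$ records. Inequality (4) and Lemma 5 give

$$\eta^{-2}\ge e^{\varepsilon k(v)/40}\,\gamma(v+A)\ge\tfrac12e^{\varepsilon k(v)/40-\|v\|^2/2}.$$

If $k(v)\ge1$, then $\|v\|>2c$, and so $\log(2/\eta^2)\le c^2/16\le\|v\|^2/2$. In all cases, therefore,

$$k(v)\le40\|v\|^2/\varepsilon\qquad\text{for all }v\in K/2.\tag{7}$$

Now let $y\in K$, let $g$ be a nearest point of $A$, and put $v=y-g\in\frac32K$. For $u\ge6c$, the vector $(2c/u)v$ lies in $K/2$. Applying (7) to it gives

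$$\#\{j:|\langle v,z_j\rangle|>u\}\le\frac{160c^2\|v\|^2}{\varepsilon u^2}.$$

Since $|\langle g,z_j\rangle|\le c$ for all $j$,

$$\sum_j\big(|\langle y,z_j\rangle|-7c\big)_+\le\sum_j\big(|\langle v,z_j\rangle|-6c\big)_+\le\int_{6c}^\infty\frac{160c^2\|v\|^2}{\varepsilon u^2}\,du\le\frac{27c}\varepsilon\|v\|^2.$$

This is (5). ∎

## Appendix E. Proof of Theorem 2

Fix $K$ and $\zeta$ satisfying (4), and write $S=\sum_jz_j$. We compare Algorithm 3 with an ideal chain of independent vectors $\theta_s^*\sim\mathcal N(S,\sigma_s^2I_d)$, for $s=0,\dots,\tau$.

We have $\sigma_0\ge m/\eta$ and $\|S\|\le m$. By Pinsker's inequality, the laws of $\theta_0$ and $\theta_0^*$ are within $\eta$ in total variation.

Let $y_s^*=(\theta_s^*-\theta_{s-1}^*)/(2\sigma_s)$. Because $\sigma_{s-1}^2=3\sigma_s^2$, its marginal law is $\gamma$. Given $\theta_{s-1}^*=\theta$, its density is proportional to

$$\exp\Big(-2\|y\|^2+\frac2{\sigma_s}\langle y,S-\theta\rangle\Big).$$

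Up to normalization, the density (3) at $\theta_{s-1}=\theta$ is this density multiplied by

$$w_s(y)=\mathbf 1_K(y)\exp\Big(\frac2{\sigma_s}\sum_j\big[\operatorname{clip}_{7c}\langle y,z_j\rangle-\langle y,z_j\rangle\big]\Big).$$

The weight $w_s$ does not depend on $\theta$. Couple the two chains maximally at each step for as long as they agree. By Lemma 6, averaged over $\theta_{s-1}^*$, the probability that they first disagree at step $s$ is at most $\int|w_s-1|\,d\gamma$.

On the set $A$ of Lemma 3, we have $w_s=1$. For every $y$, inequality (5) and $\sigma_s\ge216c/\varepsilon$ give

$$0\le w_s(y)\le e^{\operatorname{dist}(y,A)^2/4}.$$

By Lemma 4,

$$\int|w_s-1|\,d\gamma\le\int_{A^c}e^{\operatorname{dist}(y,A)^2/4}\,d\gamma\le\frac1{\gamma(A)}-\gamma(A)\le5\eta.$$

Thus $\theta_\tau=\theta_\tau^*$ except with probability $(5\tau+1)\eta$.

When (4) fails, draw $\theta_\tau^*\sim\mathcal N(S,\sigma^2I_d)$ independently of $\theta_\tau$. By Lemma 2, this case has probability at most $3\eta$. In both cases, $g=(\theta_\tau^*-S)/\sigma$ has conditional law $\gamma$ given the data and the calibration transcript, so it is independent of them. ∎

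## Appendix F. Proof of Theorem 3

**Upper bound.** If $nm<12d$, the error is at most $1\le12d/(\varepsilon mn)$.

Otherwise $q\le m$ and $\eta\le1/16$. Also $\log|\mathcal Z|\le\frac32d\log(1/\eta)$, so $T=6d$ is admissible. Since $nq\ge2T$ and $m'\ge m/(2q)$,

$$n'\ge\frac{nq}2,\qquad n'm'\ge\frac{nm}4,\qquad n'm'^2\ge\frac{nm^2}{8q}.$$

The parameters (2) satisfy $\sigma^2=O(\log(nm)/\varepsilon^2)$ and $\tau=O(\log(nm))$.

Apply the coupling of Theorem 2 to each of the $n'$ releasing clients, independently given all data and the calibration. Except with probability $n'(5\tau+4)\eta$, every upload equals the client's rounded sum plus an independent $\mathcal N(0,\sigma^2I_d)$ vector.

Rounding moves the mean by at most $\eta$. Projection onto $\mathbb B$ does not increase the error, and the squared error is always at most $4$. Hence

$$\mathbb E\|\hat\mu-\mu\|^2\le\eta^2+\frac1{n'm'}+\frac{d\sigma^2}{n'm'^2}+4n'(5\tau+4)\eta\le\frac C{nm}+\frac{8qd\sigma^2}{nm^2}.$$

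Substituting $q\le1+12d/n$ proves (i).

**Lower bound, Case I: one of the first two terms of (1) is at least $r/3$.** For $\beta\in[-r/2,r/2]^d$, let $P_\beta$ be the product distribution on $\{\pm1/\sqrt d\}^d$ with mean $\mu=\beta/\sqrt d$. Then $\|\mu\|\le r$. The score $s(z)$ of one record has coordinates $(\sqrt d\,z_k-\beta_k)/(1-\beta_k^2)$. It has mean zero and covariance at most $\frac43I_d$.

Let $G_i$ be the sum of the scores of client $i$. The law of the transcript $Y$ is a finite mixture whose weights are positive polynomials in $\beta$. So the model is smooth, with score $\sum_i\mathbb E[G_i\mid Y]$.

The likelihood of a transcript is a product of factors, each depending on the data of one client. The datasets are therefore independent given $Y$. For $i\ne i'$, this gives

$$\mathbb E\big\langle\mathbb E[G_i\mid Y],\mathbb E[G_{i'}\mid Y]\big\rangle=\mathbb E\langle G_i,G_{i'}\rangle=0.$$

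The trace of the Fisher information thus equals $\sum_i\mathbb E\|\mathbb E[G_i\mid Y]\|^2$. By Jensen's inequality, it is at most $\frac43nmd$.

By privacy, the posterior of one record given $Y$ has a density $p\in[e^{-\varepsilon},e^\varepsilon]$ with respect to $P_\beta$. For a unit vector $u$,

$$\mathbb E[\langle u,s(z)\rangle\mid Y]=\mathbb E_{P_\beta}\big[(p(z)-1)\langle u,s(z)\rangle\big]\le(e^\varepsilon-1)\sqrt{4/3}\le2\varepsilon.$$

So $\|\mathbb E[G_i\mid Y]\|\le2m\varepsilon$. The trace is therefore at most $4\min\{nmd,\ nm^2\varepsilon^2\}$, which in Case I is at most $36d/r^2$. Lemma 7 gives

$$\sup_\beta\mathbb E\|\hat\mu-\mu\|^2\ge\frac{r^2}{36+4\pi^2}\ge\frac{r^2}{76}.$$

**Lower bound, Case II: $d/(\varepsilon mn)\ge r/3$.** Put $p=r/9$. Let $U$ be a maximal $1/4$-separated subset of $\mathbb B$. By volume comparison, $|U|\ge4^d$. For $u\in U$, let $P_u$ put mass $p$ on $u$ and the remaining mass on $0$. Its mean is $pu$.

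The open balls $B_u$ of radius $p/8$ around the points $pu$ are disjoint. Hence, on the all-zero dataset, some $B_u$ contains the output with probability at most $4^{-d}$.

Under this $P_u$, the number of nonzero records is at most a $\mathrm{Bin}(nm,p)$ variable. Group privacy gives

$$\mathbb P\{\hat\mu\in B_u\}\le\big(1+p(e^\varepsilon-1)\big)^{nm}4^{-d}\le e^{2\varepsilon nmp}\,4^{-d}\le e^{2d/3}4^{-d}\le\tfrac12.$$

The mean squared error is thus at least $p^2/128\ge r^2/11000$. Since $\rho(n,m)\ge r$, one of the two cases holds. ∎

## Appendix G. Proof of Theorem 4

**Allocating the data.** By discarding data, assume that $n$ and $m$ are powers of two. This changes $\rho=\rho(n,m)$ by a factor of at most $4$. If $nm<4$, any output satisfies the bound, so assume $nm\ge4$. Define

$$h=\lfloor\tfrac12\log_2(nm)\rfloor,\qquad R=2^h,\qquad\lambda=h/R,$$

and let $Q$ be the least power of two with $Q\ge h+1$. Then $RQ\le nm$ and $1/R\le\sqrt2\rho$.

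List the records client by client. An aligned block of length $b$, with $b$ a power of two, is either part of one client or a union of whole clients. It is therefore an instance with $\tilde n\le n$ clients and $\tilde m\le m$ records each, where $\tilde n\tilde m=b$. By (1), $\rho(\tilde n,\tilde m)\le(nm/b)\rho$. By Theorem 3, running Algorithm 1 on this block estimates the mean of any vector function of norm at most $a$ with expected error at most

$$Ca\,\frac{nm}b\,\rho\sqrt{\log(2nm)}.\tag{8}$$

Give step $0$ a block of length $nm/Q$. For $1\le t<R$, let $2^{k(t)}$ be the largest power of two dividing $t$, and give step $t$ a block of length $2^{k(t)}nm/(RQ)$. These lengths are powers of two with sum $(1+h/2)nm/Q\le nm$. Placing them in decreasing order of length makes the blocks disjoint and aligned.

**The protocol.** Fix $x_0\in\mathcal X$. At step $0$, estimate the mean of $\nabla l(x_0,z)$ and call the result $\hat g_0$. At step $t\ge1$, put $t'=t-2^{k(t)}$, estimate the mean of $\nabla l(x_t,z)-\nabla l(x_{t'},z)$, and add it to $\hat g_{t'}$ to obtain $\hat g_t$. After each step $t=0,\dots,R-1$, set

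$$v_t\in\arg\min_{v\in\mathcal X}\langle\hat g_t,v\rangle,\qquad x_{t+1}=x_t+\lambda(v_t-x_t).$$

Output $\hat x=x_R$. Each record enters one call of Algorithm 1, through a vector that depends only on that record and the preceding transcript. By Theorem 1, the protocol is $\varepsilon$-private.

**Accuracy.** Each block is independent of the transcript preceding its use. The vector used at step $t\ge1$ has norm at most $L_1\lambda D2^{k(t)}$. By (8), that step has expected error at most $CL_1DhQ\rho\sqrt{\log(2nm)}$. Each $\hat g_t$ is the sum of $\hat g_0$ and at most $h$ such estimates, so

$$\mathbb E\|\hat g_t-\nabla f(x_t)\|\le\Gamma:=C(L_0+h^2L_1D)\,Q\rho\sqrt{\log(2nm)}.$$

Let $x^*$ minimize $f$, and let $\Delta_t=f(x_t)-f(x^*)$. By convexity and the choice of $v_t$,

$$\langle\nabla f(x_t),v_t-x_t\rangle\le-\Delta_t+\langle\nabla f(x_t)-\hat g_t,\ v_t-x^*\rangle.$$

Smoothness then gives

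$$\mathbb E\Delta_{t+1}\le(1-\lambda)\mathbb E\Delta_t+\lambda D\Gamma+L_1\lambda^2D^2/2.$$

Since $\Delta_0\le L_0D$ and $(1-\lambda)^R\le e^{-h}\le1/R$,

$$\mathbb E\Delta_R\le\frac{L_0D}R+D\Gamma+\frac{L_1D^2h}{2R}.$$

Both $h$ and $Q$ are $O(\log(2nm))$, which proves the upper bound.

**Lower bound.** Let $r=\min\{1,\rho(n,m)\}$ for the original $n$ and $m$, and take $l(x,z)=\frac r2\|x\|^2-\langle x,z\rangle$ for $x,z\in\mathbb B$. This loss satisfies Assumption 2 with $L_0=2$ and $L_1=1$. When $\|\mu\|\le r$, the excess risk of $\hat x$ equals $\|r\hat x-\mu\|^2/(2r)$. Applying Theorem 3(ii) to the estimator $r\hat x$ gives an expected excess risk of at least $r/22000$. ∎
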